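# On Recovering an Average-Reward MDP from the Learning Curve of Natural Policy Gradient

Claude

*Autonomous unpublished manuscript*

***Abstract*— Exact Natural Policy Gradient (NPG) produces an increasing sequence of average rewards, its learning curve. We ask which curves can occur and what a curve reveals about the MDP. On finite horizons, we show that the inequalities in the convergence proof of Murthy and Srikant are the only restrictions, even for two-state MDPs. Infinite curves behave very differently. If the action gaps are rationally independent, which holds for almost every reward function, then any infinite subsequence of the curve determines the step size, the numbers of states and actions, and the stationary distribution and average reward of every policy, up to relabeling. Nothing more about the MDP can be recovered, and the independence hypothesis cannot be dropped. We also count the degrees of freedom of the curve.**

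## I. Introduction

The progress of Natural Policy Gradient (NPG) [2] is usually summarized by one number per iteration, the average reward $J^{\pi_k}$ of the current policy. We call this sequence the *learning curve*. Murthy and Srikant [1] proved that, in an irreducible tabular MDP with exact evaluation, the curve increases and satisfies

$$J^*-J^{\pi_T}\le \frac{W(\pi_0)-W(\pi_T)}{\beta T}+\frac{J^{\pi_T}-J^{\pi_0}}{\Delta T}.$$

Here $\beta$ is the step size, $W$ is a weighted KL divergence from the optimal policy, and $\Delta$ compares stationary distributions. The transition kernel enters their inequalities only through $W$ and $\Delta$. How much more of the MDP is visible in the curve?

We give two answers. If the horizon is finite and the number of actions is unrestricted, nothing more is visible: every pair of sequences $J^{\pi_k}$, $W(\pi_k)$ allowed by the proof in [1] occurs (Theorem 3). The infinite curve, however, generically determines the MDP up to a natural equivalence (Theorem 10, our main result). An observer who sees only these numbers can determine the performance of policies that the algorithm never approaches. The observer needs no knowledge of the states, actions, iterates or step size.

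### A. Related Work

Upper bounds on the suboptimality of NPG appear in [3] for discounted MDPs and in [1], [4], [6] for average-reward MDPs. Worst-case lower bounds for exact NPG and policy mirror descent are given in [5]–[7]. These works exhibit slow curves, whereas Theorem 3 describes all finite curves. Like [5], our construction uses small initial probabilities to delay actions.

For constant step sizes, asymptotic rates are studied in [8], [9]. We obtain a convergent expansion of the curve to all orders and recover the model from its higher-order terms. The closest inverse result we know is that of Jacq et al. [10], who infer rewards, up to shaping [11], from the successive policies of a learner. Here the policies are unobserved and the dynamics are unknown.

Our two questions are modeled on the characterization of GMRES convergence curves [12] and on Kac's inverse spectral problem [13]. Lemma 6 adapts the classical Koenigs linearization [14]. The rank argument in Theorem 11 is of a kind standard in nonlinear observability [15].

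Section II sets up the model. Section III characterizes finite curves, proves the recovery theorem, and discusses its hypothesis and its finite-sample counterpart in exact arithmetic. Section IV concludes.

## II. Model and Preliminaries

An MDP has a set $\mathcal S$ of $n$ states, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, a kernel $\mathbb P$ and real rewards $r$. Policies are stationary and randomized. We write $\mathbb P_\pi$ for the chain induced by $\pi$, and $\varphi(s,\pi)=\sum_a\pi(a|s)\varphi(s,a)$ for any function $\varphi$.

*Assumption 1:* $\mathbb P_\pi$ is irreducible for every policy $\pi$. $\diamond$

This assumption is in force throughout. Let $d^\pi$ be the stationary distribution, written as a row vector, and let $J^\pi=\sum_sd^\pi(s)r(s,\pi)$. The relative value functions satisfy

$$Q^\pi(s,a)=r(s,a)-J^\pi+\sum_{s'}\mathbb P(s'|s,a)V^\pi(s'),\qquad V^\pi(s)=Q^\pi(s,\pi).$$

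The advantage is $A^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. The performance difference lemma [17] states that

$$J^{\pi}-J^{\pi'}=\sum_sd^\pi(s)A^{\pi'}(s,\pi).\tag{1}$$

Fix a deterministic optimal policy $\pi^*$ [16], with average reward $J^*$, chain $\mathbb P_*$ and stationary distribution $d^*$. Following [1], define

$$\Delta=\min_{\pi,s}\frac{d^\pi(s)}{d^*(s)}>0,\qquad W(\pi)=\sum_sd^*(s)\,\mathsf D_{\rm KL}\big(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$

### A. Equivalent MDPs

Two MDPs on the same states and actions are *equivalent* if they have the same $d^\pi$ and $J^\pi$ for every $\pi$. For example, potential-based shaping produces an equivalent MDP. So does making every transition lazy with a common probability. A *relabeling* is a bijection of the states together with a bijection of the actions at each state. Tildes denote the quantities of a second MDP.

**Lemma 1.** *Equivalent MDPs have the same advantage functions. If they also have the same $\mathbb P_\pi$ and $r(\cdot,\pi)$ for one policy $\pi$, then they are identical.*

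*Proof.* View $\mathbb P$ as a matrix with rows indexed by $(s,a)$, and let $E((s,a),s')=\mathbf 1\{s=s'\}$. The vectors $d^\pi(s)\pi(a|s)$ are exactly the probability vectors in the left null space of $\mathbb P-E$. One of them is strictly positive, so they span that space. Hence $\mathbb P-E$ and $\tilde{\mathbb P}-E$ have the same column space $\mathcal V$, and $\tilde r-r\in\mathcal V$.

Suppose $\varphi=(\mathbb P-E)h+t\mathbb 1$ satisfies $\varphi(s,\pi)=0$ for all $s$. Averaging under $d^\pi$ gives $t=0$. Irreducibility then makes $h$ constant, so $\varphi=0$. Apply this to $\tilde A^\pi-A^\pi$ for the first claim. Apply it to $\tilde r-r$ and to each column of $\tilde{\mathbb P}-\mathbb P$ for the second. □

### B. Relationship to Discounted MDPs

Consider a discounted MDP with discount factor $\alpha$ and a strictly positive initial distribution $\rho$. The kernel $\alpha\mathbb P(\cdot|s,a)+(1-\alpha)\rho$ satisfies Assumption 1. Its advantages are the discounted advantages, and its average reward is $1-\alpha$ times the discounted return from $\rho$. The recovery theorem therefore covers discounted MDPs too, with $d^\pi$ the discounted visitation measure.

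## III. Learning Curves of Average-Reward NPG

---

**Algorithm 1** Average-Reward NPG [1]

**Input:** $\beta>0$ and a policy $\pi_0$ with full support.

**For** $k=0,1,\dots$, compute $A^{\pi_k}$ and set

$$\pi_{k+1}(a|s)=\frac{\pi_k(a|s)e^{\beta A^{\pi_k}(s,a)}}{\sum_{a'}\pi_k(a'|s)e^{\beta A^{\pi_k}(s,a')}}.\tag{2}$$

---

We write $\delta_k=J^*-J^{\pi_k}$ and $W_k=W(\pi_k)$.

### A. Characterization of Finite Curves

We first record the inequalities behind the analysis in [1], noting that they are strict.

**Lemma 2.** *If $\delta_k>0$, then $W_k>0$ and*

$$0<W_{k+1}-W_k+\beta\delta_k<\frac{\beta}{\Delta}(\delta_k-\delta_{k+1}).\tag{3}$$

*Proof.* Since $\pi_k\ne\pi^*$, we have $W_k>0$. Let $L(s)=\mathsf D_{\rm KL}(\pi_k(\cdot|s)\|\pi_{k+1}(\cdot|s))$, and let $L'(s)$ be the reverse divergence. Because $A^{\pi_k}(s,\pi_k)=0$, Equation (2) gives

$$\beta A^{\pi_k}(s,a)=\log\frac{\pi_{k+1}(a|s)}{\pi_k(a|s)}+L(s).$$

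Substituting in (1), first with $\pi=\pi^*$ and then with $\pi=\pi_{k+1}$, yields

$$W_{k+1}-W_k+\beta\delta_k=\sum_sd^*(s)L(s),\qquad \beta(\delta_k-\delta_{k+1})=\sum_sd^{\pi_{k+1}}(s)\big(L(s)+L'(s)\big).$$

Since $\delta_k>0$, the advantage is not identically zero, so $L$ and $L'$ are positive at some state. Now use $d^{\pi_{k+1}}\ge\Delta d^*$. □

The converse also holds.

**Theorem 3.** *Fix $\beta>0$, $\Delta\in(0,1)$ and $T\ge1$. Positive numbers $(\delta_k,W_k)_{k=0}^T$ arise from Algorithm 1 on an MDP with coefficient $\Delta$ if and only if (3) holds for all $k<T$. Two states and $T+2$ actions suffice.*

*Proof.* Necessity is Lemma 2. For sufficiency, positivity and (3) define an open subset of $\mathbb R^{2T+2}$. Let $\mathcal B$ be a closed ball in this set, centered at the target $(\delta,W)$. For $(\varepsilon,\omega)\in\mathcal B$ and small $\eta>0$, put $\tau=1+1/\eta$. Define an MDP with states $x,y$ and actions $*,0,\dots,T$ as follows.

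- At $x$, action $a\in\{0,\dots,T\}$ earns $-\tau\varepsilon_a$ and moves to $y$.
- At $x$, action $*$ earns $0$. It moves to $y$ with probability $\eta(\Delta\tau-1)\in(0,1)$ and otherwise stays.
- At $y$, every action moves to $x$ with probability $\eta$ and otherwise stays. Action $*$ earns $0$ and the others earn $-1$.

The unique optimal policy plays $*$, and $J^*=0$. For a policy $\pi$, let $\sigma=\pi(*|x)$ and $\nu=1-\pi(*|y)$. The mean return time to $x$ is $\tau(1-\sigma+\Delta\sigma)$. Thus $\min_\pi d^\pi(x)/d^*(x)=\Delta$ and $d^\pi(y)\ge d^*(y)$, so the coefficient is exactly $\Delta$. Also,

$$-J^\pi=\frac{\sum_{a=0}^T\pi(a|x)\varepsilon_a}{1-\sigma+\Delta\sigma}+d^\pi(y)\nu.\tag{4}$$

Let $\theta_k(a)=(\beta\tau)^{-1}\log\big(\pi_k(a|x)/\pi_k(*|x)\big)$. The Bellman equation at $y$ gives $V^\pi(y)-V^\pi(x)=(-J^\pi-\nu)/\eta$. Therefore

$$\theta_{k+1}(a)=\theta_k(a)-\varepsilon_a+(1-\Delta)(-J^{\pi_k}-\nu_k),\tag{5}$$

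$$W(\pi_k)=\frac1{\Delta\tau}\log\Big(1+\sum_{a=0}^Te^{\beta\tau\theta_k(a)}\Big)-d^*(y)\log(1-\nu_k).\tag{6}$$

Define

$$\bar\theta_k(a)=\frac{\Delta\omega_a}{\beta}+(a-k)\varepsilon_a-(1-\Delta)\Big(\sum_{j<a}\varepsilon_j-\sum_{j<k}\varepsilon_j\Big).$$

Initialize with $\theta_0=\bar\theta_0$, and at $y$ spread mass $\nu_0=\eta$ equally over the suboptimal actions. Then $\nu_k\le\eta$ for all $k$. We have $\bar\theta_k(k)=\Delta\omega_k/\beta>0$ and

$$\bar\theta_k(a+1)-\bar\theta_k(a)=\frac\Delta\beta(\omega_{a+1}-\omega_a+\beta\varepsilon_a)-(a+1-k)(\varepsilon_a-\varepsilon_{a+1}).$$

By (3), this difference is positive for $a<k$ and negative for $a\ge k$. Hence $\bar\theta_k$ has a positive strict maximum at $a=k$, with margins uniform on $\mathcal B$.

Let $\eta\to0$, and suppose that $\theta_k\to\bar\theta_k$ uniformly on $\mathcal B$. Then $\pi_k(k|x)\to1$. Equations (4) and (6) give $-J^{\pi_k}\to\varepsilon_k$ and $W(\pi_k)\to\omega_k$, and (5) gives $\theta_{k+1}\to\bar\theta_{k+1}$, all uniformly. By induction, the continuous map

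$$G_\eta(\varepsilon,\omega)=\big(-J^{\pi_k},W(\pi_k)\big)_{k=0}^T$$

converges uniformly to the identity. For small $\eta$, the map $p\mapsto(\delta,W)+p-G_\eta(p)$ therefore sends $\mathcal B$ into itself. Brouwer's theorem gives a fixed point, at which $G_\eta(p)=(\delta,W)$. □

**Corollary 4.** *Given $\beta>0$, $\Delta\in(0,1)$ and $W_0>0$, positive numbers $\delta_0,\dots,\delta_T$ occur if and only if they are strictly decreasing and*

$$\sum_{j<k}\delta_j<\frac{W_0}{\beta}+\frac{\delta_0-\delta_k}{\Delta},\qquad 1\le k\le T.$$

*Proof.* Necessity follows by summing (3). For sufficiency, set $W_{k+1}=W_k-\beta\delta_k+t\beta(\delta_k-\delta_{k+1})/\Delta$, with $t\in(0,1)$ close enough to $1$ that every $W_k$ is positive. □

Taking $W_0$ large and shifting the rewards shows that every strictly increasing finite sequence is a learning curve. Theorem 3 also shows that the Lyapunov function $W$ can increase for any prescribed number of steps: take $\delta_{k+1}<(1-\Delta)\delta_k$.

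### B. Expansion of the Infinite Curve

Let $\mathcal I$ be the set of pairs $i=(s_i,a_i)$ with $a_i\ne\pi^*(s_i)$, and let $m=|\mathcal I|=n(|\mathcal A|-1)$. Write $\pi(i)=\pi(a_i|s_i)$. The *action gaps* are $c_i=-A^{\pi^*}(i)$. By (1), they are nonnegative, and they are all positive exactly when the optimal policy is unique. We assume this from now on.

Let $Z=(I-\mathbb P_*+\mathbb 1d^*)^{-1}$ be the fundamental matrix, and define the row vectors

$$\ell_i=\big(\mathbb P(\cdot|i)-\mathbb P_*(\cdot|s_i)\big)Z.$$

Since $Z\mathbb 1=\mathbb 1$ and $Z(I-\mathbb P_*)=(I-\mathbb P_*)Z=I-\mathbb 1d^*$,

$$\ell_i\mathbb 1=0,\qquad \ell_i(I-\mathbb P_*)=\mathbb P(\cdot|i)-\mathbb P_*(\cdot|s_i).\tag{7}$$

We will recover the following parameters:

$$\lambda_i=\beta c_i,\qquad B_{ij}=\frac{\beta\,\ell_i(s_j)}{d^*(s_j)},\qquad D_{ij}=\frac{\beta\,\mathbf 1\{s_i=s_j\}}{d^*(s_j)}.\tag{8}$$

As coordinates for a policy near $\pi^*$, we use the scaled odds

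$$u_i=\frac{d^*(s_i)}{\beta}\cdot\frac{\pi(i)}{\pi(\pi^*(s_i)|s_i)}.$$

Part (a) of the next lemma is a form of Schweitzer's perturbation identity [18].

**Lemma 5.** *(a) For every policy $\pi$, the vector $d^\pi$ is the unique solution of $d=d^*+\sum_jd(s_j)\pi(j)\ell_j$. Moreover, $J^\pi=J^*-\sum_jd^\pi(s_j)\pi(j)c_j$.*

*(b) For $u$ near $0$, define $\xi(u)$ and $q(u)$ by*

$$\xi_i=\frac{u_i}{1+(Du)_i},\qquad q_i=\lambda_i+\sum_jB_{ij}\xi_jq_j.\tag{9}$$

*In the coordinates $u$, the suboptimality $J^*-J^\pi$ and the update (2) are*

$$\delta(u)=\sum_j\xi_jq_j,\qquad \Phi_i(u)=u_ie^{-q_i(u)}.\tag{10}$$

*Proof.* (a) The equation $d\,\mathbb P_\pi=d$ reads

$$d(I-\mathbb P_*)=\sum_jd(s_j)\pi(j)\big(\mathbb P(\cdot|j)-\mathbb P_*(\cdot|s_j)\big).$$

When $d\mathbb 1=1$, multiplying by $Z$ gives the stated equation. Conversely, by (7), any solution of that equation sums to one and is stationary. The formula for $J^\pi$ is (1).

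(b) Note that $\xi_i=d^*(s_i)\pi(i)/\beta$. Put $q_i=\beta\big(Q^\pi(s_i,\pi^*)-Q^\pi(i)\big)$, so that (2) multiplies $u_i$ by $e^{-q_i}$. Let

$$g(s)=\beta A^\pi(s,\pi^*)=\sum_{j:\,s_j=s}\pi(j)q_j.$$

The Bellman equations give

$$\beta(I-\mathbb P_*)(V^\pi-V^{\pi^*})=\beta(J^*-J^\pi)\mathbb 1-g.$$

Multiplying on the left by $d^*$ yields the formula for $\delta$. Multiplying by $\ell_i$ and using (7) yields

$$q_i-\lambda_i=-\beta\big(\mathbb P(\cdot|i)-\mathbb P_*(\cdot|s_i)\big)(V^\pi-V^{\pi^*})=\ell_ig.$$

This is the linear system (9), which has a unique solution for small $u$. □

The functions $q$ and $\delta$ are rational, with denominators that do not vanish at $0$. We may therefore take $u$ complex. Let $\Lambda=\operatorname{diag}(e^{-\lambda_i})$.

**Lemma 6.** *Near $0\in\mathbb C^m$ there is a holomorphic map $U(v)=v+O(|v|^2)$, determined by $(\lambda,B,D)$, such that*

$$\Phi(U(v))=U(\Lambda v),\qquad U_i(v)=0\iff v_i=0.\tag{11}$$

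*Its second-order terms depend only on $\lambda$ and $B$. Write $F(v)=\delta(U(v))=\sum_{\gamma\in\mathbb N^m\setminus\{0\}}F_\gamma v^\gamma$, whose linear part is $\sum_i\lambda_iv_i$. For each run of Algorithm 1 there is $b\in(0,\infty)^m$ such that, for all large $k$, the policy $\pi_k$ has coordinates $U(\Lambda^kb)$ and*

$$\delta_k=\sum_\gamma F_\gamma b^\gamma e^{-k\langle\gamma,\lambda\rangle}.\tag{12}$$

*The series converges absolutely.*

*Proof.* On a small polydisc around $0$, every $|e^{-q_i}|$ is bounded by a constant less than one. The iterates $\Phi^k$ thus preserve the polydisc and tend to zero at a uniform geometric rate. Consequently,

$$\Psi_i(u)=u_i\exp\Big(-\sum_{k\ge0}\big(q_i(\Phi^k(u))-\lambda_i\big)\Big)$$

is holomorphic, and $\Psi\circ\Phi=\Lambda\Psi$. By (9),

$$\Psi_i(u)=u_i-u_i\sum_j\frac{B_{ij}\lambda_j}{1-e^{-\lambda_j}}u_j+O(|u|^3).$$

The local inverse $U=\Psi^{-1}$ has the stated properties.

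Summing (3) shows that $\delta_k\to0$. Compactness and uniqueness of the optimal policy then give $\pi_k\to\pi^*$. For a large $k_0$, let $u$ be the coordinates of $\pi_{k_0}$ and set $b=\Lambda^{-k_0}\Psi(u)$. Then $b$ is positive, and (12) is the Taylor series of $F$ evaluated at $\Lambda^kb$. □

### C. Recovery of the MDP

*Assumption 2:* The gaps $c_i$, $i\in\mathcal I$, are linearly independent over $\mathbb Q$. $\diamond$

In particular, the gaps are positive and distinct. In Lemmas 7–9 we consider two runs of Algorithm 1, on MDPs satisfying Assumptions 1 and 2, whose average rewards agree for infinitely many $k$. The state spaces, action sets, step sizes and initial policies may all differ.

We first read off $F$ from the curve. We then recover the diagonals of $B$ and $D$ from the coordinate axes, and the remaining entries from derivatives transverse to the axes.

**Lemma 7.** *We have $J^*=\tilde J^*$. There is an identification of $\mathcal I$ with $\tilde{\mathcal I}$ under which $\lambda=\tilde\lambda$, $b=\tilde b$ and $F=\tilde F$.*

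*Proof.* The curves have the same limit, so $J^*=\tilde J^*$. Subtract the two series (12) and collect equal exponents. Only finitely many exponents lie below any given bound. If a nonzero coefficient remained, let $t$ be the least exponent carrying one. By dominated convergence, $e^{kt}(\delta_k-\tilde\delta_k)$ would have a nonzero limit, contradicting the hypothesis. So the two series have the same coefficient at every exponent.

Let $\mathcal E$ be the set of exponents with nonzero coefficient. By Assumption 2, distinct $\gamma$ give distinct exponents. The coefficient at $\lambda_i$ is $\lambda_ib_i>0$, so $\lambda_i\in\mathcal E$. It follows that the $\lambda_i$ are exactly the elements of $\mathcal E$ that are not sums of two or more elements of $\mathcal E$.

The same holds for the $\tilde\lambda_i$, which gives the identification. The coefficients at the $\lambda_i$ now give $b=\tilde b$, and the others give $F_\gamma=\tilde F_\gamma$. □

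Fix $j\in\mathcal I$ and consider the *$j$-axis*, on which $u_l=0$ for all $l\ne j$. It is preserved by $\Phi$ and $U$. Put $\kappa=(D_{jj}-B_{jj})/\lambda_j$. Applying Lemma 5(a) to the policy $\pi$ that differs from $\pi^*$ only by playing $a_j$ at $s_j$ gives $D_{jj}-B_{jj}=\beta/d^\pi(s_j)$. Hence $\kappa>0$.

We use $z=\delta(u)$ as a coordinate on this axis. Equations (9) and (10) give

$$\frac1z-\kappa=\frac1{\lambda_ju_j},\qquad q_i=\lambda_i+B_{ij}z\quad\text{for all }i.\tag{13}$$

Thus $\Phi$ acts on the axis as

$$f(z)=\frac z{h(z)},\qquad h(z)=\kappa z+(1-\kappa z)e^{\lambda_j+B_{jj}z}.\tag{14}$$

The function $f$ is meromorphic on all of $\mathbb C$.

**Lemma 8.** *For every $j$, we have $f=\tilde f$, $B_{jj}=\tilde B_{jj}$ and $D_{jj}=\tilde D_{jj}$.*

*Proof.* On the $j$-axis, $F$ is a local coordinate and $F(\Lambda v)=f(F(v))$. Lemma 7 therefore gives $f=\tilde f$ near $0$, and so $h=\tilde h$ everywhere.

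Exponentials with distinct rates are linearly independent over the polynomials. If $B_{jj}\ne\tilde B_{jj}$, one of these rates is nonzero, and its term in $h-\tilde h$ cannot cancel. So the rates are equal. The identity then reduces to

$$(\kappa-\tilde\kappa)\,z\,(1-e^{\lambda_j+B_{jj}z})\equiv0.$$

Hence $\kappa=\tilde\kappa$ and $D_{jj}=\tilde D_{jj}$. □

**Lemma 9.** *We have $B=\tilde B$ and $D=\tilde D$.*

*Proof.* Fix $i\ne j$, and let $f$ be the map (14) for the $j$-axis.

*1) A meromorphic transverse derivative.* The function

$$R(u)=\delta(\Phi(u))-f(\delta(u))$$

vanishes on the $j$-axis. Let $H(z)$ be $\partial_iR$ at the point of the axis with coordinate $z$. By (10) and (13),

$$H(z)=(\partial_i\delta)(\Phi(u))\,e^{-\lambda_i-B_{ij}z}-(\partial_j\delta)(\Phi(u))\,\Phi_j(u)\,\partial_iq_j(u)-f'(z)\,\partial_i\delta(u).$$

On the axis, $u_j$, $\partial_i\delta$, $\partial_j\delta$ and $\partial_iq_j$ are rational functions of $z$. Their values at $\Phi(u)$ are rational functions of $f(z)$. Hence $H$ extends meromorphically to $\mathbb C$. Moreover, $H(0)=\lambda_i(e^{-\lambda_i}-e^{-\lambda_j})\ne0$.

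*2) A functional equation.* For $v$ on the $j$-axis with $F(v)=z$, let $p(z)=\partial_iU_i(v)$, so that $p(0)=1$. Differentiating $U_i(\Lambda v)=U_i(v)e^{-q_i(U(v))}$ with respect to $v_i$ gives

$$p(f(z))=p(z)e^{-B_{ij}z}.\tag{15}$$

Next, $R(U(v))=F(\Lambda v)-f(F(v))$ is the same function for both runs. On the axis, its $v_i$-derivative is $H(z)p(z)$. Indeed, $\partial_jR=0$ there, and $\partial_iU_l=0$ there for $l\notin\{i,j\}$ by (11). Therefore $Hp=\tilde H\tilde p$ near $0$.

The function $K=H/\tilde H$ is meromorphic on $\mathbb C$ and equals $\tilde p/p$ near $0$. By (15),

$$K(f(z))=K(z)e^{\vartheta z},\qquad K(0)=1,\qquad \vartheta=B_{ij}-\tilde B_{ij}.\tag{16}$$

By analytic continuation, (16) holds on the complement of the poles of $f$.

*3) The function $K$ is rational.* We first show that $h$ has a zero. If $B_{jj}=0$, then $h$ is affine with slope $\kappa(1-e^{\lambda_j})\ne0$. If $B_{jj}\ne0$, then $h(z)\sim\kappa z$ along the real ray on which $B_{jj}z\to-\infty$. By Hadamard's factorization theorem, a zero-free entire function of order at most one has the form $e^{a_0+a_1z}$, which cannot behave in this way.

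Let $z_0$ be a zero of $h$. Since $h(0)\ne0$, it is a pole of $f$. As $z\to z_0$, the right side of (16) has a limit in the Riemann sphere. The image under $f$ of each punctured neighborhood of $z_0$ contains a punctured neighborhood of $\infty$. Hence $K$ has a limit at $\infty$ in the sphere, and so it is rational.

*4) The exponent $\vartheta$ is zero.* If $B_{jj}=0$, then $f$ is rational. Equation (16) makes $e^{\vartheta z}$ rational, so $\vartheta=0$. Otherwise, let $z$ tend to infinity along the real ray on which $B_{jj}z\to+\infty$. Then $f(z)\to0$, so $K(z)e^{\vartheta z}\to1$. Since $K$ is rational and $\vartheta$ is real, again $\vartheta=0$. Together with Lemma 8, this proves $B=\tilde B$.

*5) The matrix $D$.* By Lemma 6, $U$ and $\tilde U$ now agree to second order. So do $\delta=F\circ U^{-1}$ and $\tilde\delta=F\circ\tilde U^{-1}$. By (9) and (10), the coefficient of $u_iu_j$ in $\delta$ is

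$$B_{ij}\lambda_j+B_{ji}\lambda_i-(\lambda_i+\lambda_j)D_{ij}.$$

Hence $D_{ij}=\tilde D_{ij}$. □

We can now prove the main result.

**Theorem 10.** *Consider two runs of Algorithm 1 on MDPs satisfying Assumptions 1 and 2. The following are equivalent.*

*(i) The average rewards of the two runs agree at infinitely many iterations.*

*(ii) The step sizes are equal and, after a relabeling, the MDPs are equivalent and $\pi_k=\tilde\pi_k$ for all large $k$.*

*Proof.* Clearly (ii) implies (i). Assume (i). By Lemmas 7–9, the runs share $J^*$, $\lambda$, $B$, $D$ and $b$.

We have $D_{ij}>0$ exactly when $s_i=s_j$, and every state occurs in $\mathcal I$. The identification of $\mathcal I$ with $\tilde{\mathcal I}$ therefore induces a bijection of the states. Matching the optimal actions completes it to a relabeling.

By (8), $1/D_{ii}=d^*(s_i)/\beta$. Summing over one index $i$ per state gives $1/\beta$, so $\beta=\tilde\beta$. Equation (8) now determines $d^*$, every $c_i$ and every $\ell_i$. By Lemma 5(a), the MDPs are equivalent. Finally, $U=\tilde U$, so for large $k$ both iterates have coordinates $U(\Lambda^kb)$. □

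By Lemma 1, equivalent MDPs generate identical runs from the same $\beta$ and $\pi_0$. No finer information about the MDP can therefore be recovered. The same lemma shows that, once labels are matched, the chain and rewards of any one policy supply everything that is missing: together with the curve, they determine $\mathbb P$ and $r$.

### D. Discussion: Assumption 2

For every kernel satisfying Assumption 1, Assumption 2 holds for Lebesgue-almost every $r$. Indeed, for each deterministic policy, the map from $r$ to the advantages of its $m$ unused actions is linear and onto. Each of the countably many rational relations thus defines a null set. No genericity is required of $\mathbb P$, $\beta$ or $\pi_0$.

Uniqueness of the optimal policy alone is not enough. Take two states, six actions, uniform transitions and uniform $\pi_0$. Then

$$J^{\pi_k}=\frac12\,\frac{d}{dt}\log\prod_{s}\sum_ae^{t\,r(s,a)}\bigg|_{t=\beta k}.$$

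Give one MDP the rewards $(1,2,3,4,5,6)$ at both states. Give another the rewards $(1,2,2,3,3,4)$ and $(1,3,4,5,6,8)$. These are the Sicherman dice, whose sum has the same law as that of two ordinary dice [19]. The two learning curves coincide for every $\beta$, and both optimal policies are unique. Yet the MDPs are inequivalent, since only the second has an action gap equal to $7$.

### E. Discussion: Finitely Many Observations

Theorem 3 lets the number of actions grow with the horizon. When the size of the MDP is fixed, we can say exactly where the freedom in the curve ends.

Fix $\mathcal S$, $\mathcal A$, $\beta$ and $\pi^*$. Let $\Omega$ be the set of tuples $(J^*,c,d^*,\ell,\pi_0)$ obtained from strictly positive kernels, positive gaps and full-support initial policies. It lies in an affine space of dimension

$$N=1+m+(n-1)+m(n-1)+m=n+n(n+1)(|\mathcal A|-1).$$

By Lemmas 1 and 5, each $J_k=J^{\pi_k}$ is a function on $\Omega$.

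**Theorem 11.** *At almost every point of $\Omega$, the values $J_0,\dots,J_{N-1}$ form a local analytic coordinate system. Locally, they can therefore be varied independently, and they determine the MDP up to equivalence, the initial policy and the rest of the curve.*

*Proof.* Any $J^*$ and positive $c$ are realized by $r(s,\pi^*)=J^*$ and $r(i)=J^*-c_i$. Given a positive kernel, any $(d',\ell')$ near its parameters $(d^*,\ell)$ is realized by

$$\mathbb P'_*=I+\operatorname{diag}(d^*/d')(\mathbb P_*-I),\qquad \mathbb P'(\cdot|i)=\mathbb P'_*(\cdot|s_i)+\ell'_i(I-\mathbb P'_*).$$

Hence $\Omega$ is open and the $J_k$ are analytic. It is connected because the positive kernels form a convex set.

Let $\Gamma:\Omega\to\Omega$ be the analytic map that replaces $\pi_0$ by $\pi_1$. By (10), its Jacobian determinant is nonzero when $\pi_0$ is near $\pi^*$, and hence almost everywhere. Preimages of null sets under $\Gamma$ are therefore null. Call a point *good* if Assumption 2 holds there and every $\Gamma^k$ has nonsingular Jacobian there. Almost every point is good.

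Only countably many good points can share a curve. Indeed, if $w$ and $w_0$ do, Theorem 10 shows that for some $k$, the point $\Gamma^k(w)$ is one of the finitely many relabelings of $\Gamma^k(w_0)$. The good solutions $w$ of each such equation are isolated.

Let $t\le N$ be the least index with $dJ_0\wedge\dots\wedge dJ_t\equiv0$. By analyticity, $dJ_0,\dots,dJ_{t-1}$ are independent almost everywhere, and there $dJ_t$ lies in their span. Pulling back by $\Gamma^k$ shows that, almost everywhere, $dJ_{t+k}$ lies in the span of $dJ_k,\dots,dJ_{t+k-1}$. By induction and continuity, every $dJ_k$ lies in the span of $dJ_0,\dots,dJ_{t-1}$ wherever these are independent.

Suppose $t<N$. Take a coordinate box whose first $t$ coordinates are $J_0,\dots,J_{t-1}$. The entire curve is constant on each slice obtained by fixing them. By Fubini's theorem, some slice contains uncountably many good points, a contradiction. Hence $t=N$, and the inverse function theorem completes the proof. □

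## IV. Conclusion

The inequalities of [1] characterize the finite learning curves of average-reward NPG. For an MDP of fixed size, the curve has exactly $n+n(n+1)(|\mathcal A|-1)$ degrees of freedom. When the gaps are rationally independent, its tail determines the MDP up to equivalence.

These results concern exact values. The terms of (12) decay at different exponential rates, and we make no claim that the recovery is numerically stable. The construction in Theorem 3 uses large rewards and a nonuniform initial policy. We leave open which finite curves occur from the uniform policy with rewards in $[0,1]$, and which MDPs with rationally dependent gaps share a curve.
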